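# Angular Policy Gradients Are Incompressible: A Liouville Theorem for Directional Action Spaces with Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Many control problems and strategy games require an agent to choose a direction. The angular policy gradient (APG) does this by normalizing a Gaussian sample, so the length of the Gaussian mean determines how random the policy is. We ask whether training can come to rest while that length is finite, and show that a conservation law prevents it. In every finite-state discounted stochastic game with tabular angular Gaussian and softmax policies, the policy gradient flow preserves an explicit measure that does not depend on the rewards. The obstruction survives sampling. From a random initialization and with generic Robbins–Monro steps, APG and the standard policy gradient almost surely fail to converge to a fully mixed profile, unless the gradient is identically zero. The proof needs neither an unstable direction nor a lower bound on the gradient noise. The phenomenon characterizes the isotropic Gaussian: every other regular exploration density has a stable rest point in some zero-sum game. As applications, we prove a collapse theorem for directional policies with linear features and an almost sure convergence guarantee for APG.

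## 1 Introduction

Moving and aiming are naturally modeled as choosing a point on a sphere. Eisenach et al. (2019) sample $a\sim\mathcal N(m,\sigma^2I)$, execute $a/\|a\|$, and update $m$ with the score of the executed direction. Their estimator, APG, has lower variance than the standard one. They apply it to a navigation task and to a two-player game in which discrete actions carry directions as parameters.

When $\sigma$ is fixed, the mean has two jobs. Its direction says where to aim, and its length says how precisely. The policy is uniform at $m=0$ and becomes deterministic as $\|m\|\to\infty$. Gradient ascent therefore chooses the amount of randomness, and there are good reasons to want it to keep some. A player whose aim is predictable can be dodged. This raises a question that does not seem to have been studied: *can training settle on a policy that is still random?*

We show that it almost never can. For any number of players and any bounded rewards, the policy gradient flow preserves the measure with density

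$$
\det(I-\gamma P_\theta)^2\prod_{\text{directions}}e^{\|m\|^2/2\sigma^2}\prod_{\text{discrete choices}}Z^2 ,
$$

where $P_\theta$ is the state transition matrix and $Z$ is a softmax normalizer (Theorem 4.4). Such a flow cannot squeeze a neighborhood onto a point.

We then carry the obstruction over to the sampled algorithm (Theorem 4.6) and prove a converse: the isotropic Gaussian is the only regular exploration noise for which no game has a stable rest point (Theorem 4.7). Section 5 applies these results to a single agent and to a two-player duel.

### 1.1 Related Work

**Bounded Action Spaces.** Fujita and Maeda (2018) introduced the clipped action policy gradient. Eisenach et al. (2019) placed it and APG in the family of marginal policy gradients. Their guarantees concern the variance of one update. We study where the updates lead, and in this respect clipping and normalization behave differently.

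**Volume Preservation in Games.** Volume arguments for the replicator dynamics go back to Akin (1980). Flokas et al. (2020) extend them to follow-the-regularized-leader in finite normal form games, and Perolat et al. (2021) treat sequential games with imperfect information.

The closest result is due to Geng et al. (2026). They show that an actor–critic flow in finite stochastic games preserves a volume with a bounded weight in log-ratio coordinates, so no interior equilibrium is asymptotically stable. These conservation laws concern finite action sets and deterministic flows. We treat the ordinary policy gradient, whose weight is unbounded, and we cover continuous directional actions and sampled updates. For comparison, Giannou et al. (2022) give local convergence guarantees for projected policy gradient in stochastic games.

**Non-Convergence of Stochastic Approximation.** The classical avoidance theorems require a linearly unstable equilibrium and sufficiently rich noise (Pemantle, 1990; Benaïm, 1999). Qiu et al. (2026) dispense with the usual excitation assumption at unstable zeros. Mixed equilibria of games can have purely imaginary spectra, so we use an argument that makes no reference to the linearization.

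**Borrowed Ideas.** The equation satisfied by self-similar solutions of the heat equation is classical. So is the identity for a ratio of harmonic functions that underlies Doob's transform. The dependence of a value function on the policy at one state was studied by Dadashi et al. (2019). Our use of the Łojasiewicz inequality follows Tadić (2015) and Dereich and Kassing (2021).

## 2 Preliminaries

**Notation and Setup.** A game has finitely many players, a finite state space, an initial distribution $p_0$ and a discount factor $\gamma\in[0,1)$. A policy profile is assembled from finitely many *blocks*. Block $j$ belongs to one player $i(j)$ and one state $s(j)$, and has its own parameter $\theta^j$.

At each visit to a state, the blocks of that state draw independently. The bounded rewards and the law of the next state are measurable functions of the state and these draws. A game with one player is an MDP.

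**Definition 2.1 (Blocks).** A *Gaussian block* has parameter $m\in\mathbb R^d$. It samples $a\sim\mathcal N(m,\sigma^2I)$, with $\sigma>0$ fixed, and outputs $b=T(a)$ for a measurable map $T$. It is *scale invariant* if $T(ca)=T(a)$ for all $c>0$, and *angular* if $T(a)=a/\|a\|$ for $a\neq 0$.

A *softmax block* has a parameter $x$ in the Euclidean space $\{x:\sum_kx_k=0\}$. It outputs $k$ with probability $e^{x_k}/Z(x)$, where $Z(x)=\sum_ke^{x_k}$.

Collect the parameters in $\theta\in\mathbb R^n$. Let $P_\theta$ be the state transition matrix and $r^i_\theta$ the vector of expected rewards of player $i$. The returns and the policy gradient field $v=(v^j)_j$ are

$$
V_i(\theta)=p_0^\top(I-\gamma P_\theta)^{-1}r^i_\theta,\qquad v^j=\nabla_jV_{i(j)} .
$$

Gaussian convolutions of bounded functions are real analytic with bounded derivatives. Hence $v$ is real analytic and bounded, and the flow $\Phi_t$ of $\dot\theta=v(\theta)$ exists for all real $t$.

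**Stochastic Policy Gradients.** The sampled algorithm is

$$
\theta^j_{t+1}=\theta^j_t+c\,\alpha^j_t\,g^j(\theta_t,\omega_t),\qquad t\ge1. \tag{1}
$$

Here $\omega_t$ is a fresh sample generated under $\theta_t$, $g$ is an unbiased estimator of $v$, $c>0$ is the learning rate, and $\alpha^j_t$ is the schedule of block $j$. The *standard* estimator uses the score of $a$. The *marginal* estimator uses the score of $b$, and for angular blocks it is APG.

## 3 Angular Policies Are Harmonic

Consider first one agent in one state. Stretching $m$ has the same effect on the executed direction as shrinking $\sigma$, and the effect of changing $\sigma$ is governed by the heat equation. Equating the two descriptions gives an elliptic equation for the objective.

**Definition 3.1 (Harmonic Block).** A block is *harmonic with weight* $w>0$ if, for every bounded measurable function $h$ of its output, $u(\theta)=\mathbb E_\theta h$ satisfies $\operatorname{div}(w\nabla u)=0$.

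**Lemma 3.2.** *A scale invariant Gaussian block is harmonic with weight $e^{\|m\|^2/2\sigma^2}$. A softmax block is harmonic with weight $Z^2$.*

*Proof.* Let $\xi\sim\mathcal N(0,I)$. The function $U(m,t)=\mathbb E\,h(T(m+\sigma\sqrt t\,\xi))$ solves $\partial_tU=\frac{\sigma^2}{2}\Delta U$. Scale invariance gives $U(m,t)=u(m/\sqrt t)$. Differentiating at $t=1$ yields

$$
\sigma^2\Delta u+m\cdot\nabla u=0, \tag{2}
$$

which is the first claim.

For the softmax, first let $x$ be unconstrained and write $u=A/Z$ with $A=\sum_kh(k)e^{x_k}$. Since $\Delta A=A$ and $\Delta Z=Z$,

$$
\operatorname{div}(Z^2\nabla u)=Z\Delta A-A\Delta Z=0 .
$$

The function $u$ is constant along the all-ones direction, so the identity also holds on the zero-sum subspace. ∎

By the strong maximum principle and analyticity, $u$ has no local maximum unless it is constant. This fails for clipping. If actions are clipped to $[-1,1]$ and $h(b)=-b^2$, then $m=0$ is a strict maximum.

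#### The Mean Direction

For an angular block put $\mu(m)=\mathbb E\,b$. When $d\ge2$, the map $a\mapsto a/\|a\|$ has a locally integrable weak derivative, and

$$
D\mu(m)=\mathbb E\big[(I-bb^\top)/\|a\|\big]\succ0. \tag{3}
$$

By symmetry, $\mu(m)=\chi(\|m\|)\,m/\|m\|$, where $\chi$ increases from $0$ to $1$ with a positive bounded derivative. The same description holds for $d=1$, where $b$ is the sign of $a$. In particular, $\mu$ is a homeomorphism onto the open unit ball.

## 4 Incompressibility of Marginal Policy Gradients

When states can be revisited, the return is no longer an expectation over a single draw of each block, and (2) need not hold. The return is, however, a ratio of two such expectations, and this is enough.

### 4.1 Setup and Regularity Conditions

The conservation law uses only the first condition below. The other two concern the sampled algorithm.

**Condition 4.1.** Every block is a softmax block or a scale invariant Gaussian block. We write $w_j$ for its weight in Lemma 3.2.

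**Condition 4.2.** Given the past, $\omega_t$ has density $p(\theta_t,\cdot)>0$ with respect to a $\sigma$-finite measure $\lambda$. The functions $p$ and $g$ are $C^2$ in $\theta$, and $\int gp\,d\lambda=v$. For each closed ball $K$ there is a measurable $L(\omega)\ge1$ that bounds the norms of $g$, $Dg$, $D^2g$, $\nabla\log p$ and $\nabla^2\log p$ on $K$, with $\sup_{\theta\in K}\mathbb E_\theta L^4<\infty$.

**Condition 4.3.** The initial point $\theta_1$ has a density. The schedules are deterministic and nonnegative, with $\sum_t\alpha_t^j=\infty$ and $\sum_t(\alpha_t^j)^2<\infty$ for each $j$.

The schedules may differ between blocks, so alternating and two-timescale updates are included.

### 4.2 Invariance and Non-Convergence Guarantees

**Theorem 4.4 (Liouville Theorem).** *Assume Condition 4.1 and define*

$$
\nu(\theta)=\det(I-\gamma P_\theta)^2\prod_jw_j(\theta^j).
$$

*Then $\operatorname{div}_j(\nu v^j)=0$ for every block $j$. In particular, the flow $\Phi_t$ preserves the measure $\nu(\theta)\,d\theta$.*

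*Proof.* Fix $j$ and let $i=i(j)$. By the Schur complement formula, $V_i=N/Q$, where

$$
Q=\det(I-\gamma P_\theta)\neq0,\qquad
N=-\det\begin{pmatrix}I-\gamma P_\theta&r^i_\theta\\ p_0^\top&0\end{pmatrix}.
$$

Hold the other blocks fixed. In both matrices only row $s(j)$ depends on $\theta^j$. Each entry of that row is the expectation of a bounded function of the output of block $j$. A determinant is linear in each row, so Lemma 3.2 applies to both $N$ and $Q$. Therefore

$$
\begin{aligned}
\operatorname{div}_j(w_jQ^2\nabla_jV_i)
&=\operatorname{div}_j\big(w_j(Q\nabla_jN-N\nabla_jQ)\big)\\
&=Q\operatorname{div}_j(w_j\nabla_jN)-N\operatorname{div}_j(w_j\nabla_jQ)=0 .
\end{aligned}
$$

The other weights do not depend on $\theta^j$. Summing over $j$ gives $\operatorname{div}(\nu v)=0$, which is equivalent to invariance. ∎

We also write $\nu$ for the invariant measure. Call $\theta$ *recurrent* if $\liminf_{t\to\infty}\|\Phi_t\theta-\theta\|=0$.

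**Corollary 4.5.** *Under Condition 4.1, almost every $\theta$ is recurrent or satisfies $\|\Phi_t\theta\|\to\infty$. In particular, for any compact set $A$, the points outside $A$ whose trajectories converge to $A$ form a null set.*

See Appendix B.1 for the proof. A sampled update does not preserve $\nu$. Its first-order effect on $\nu$ does average to zero, however, and the second-order effects are summable. This leads to the next theorem, proved in Appendix B.2.

**Theorem 4.6 (Non-Convergence).** *Assume Conditions 4.1–4.3. For all but countably many $c>0$, the iterates (1) have the following properties.*

1. *For every closed null set $Y\subset\mathbb R^n$, the event that $(\theta_t)$ is bounded and $\operatorname{dist}(\theta_t,Y)\to0$ has probability zero.*
2. *If $v$ is not identically zero, then almost surely $(\theta_t)$ has no finite limit.*

Part 1 applies, for example, to any given periodic orbit. The exceptional learning rates are those at which a single update has a singular Jacobian on a set of positive measure.

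One might expect normalization alone to be responsible for these results. The next theorem, proved in Appendix B.3, shows that the Gaussian is essential.

**Theorem 4.7 (Characterization of the Gaussian).** *Let $d\ge2$. Let $\xi$ have a positive $C^\infty$ density on $\mathbb R^d$ whose derivatives of all orders are integrable, and consider the policies $b=(m+\xi)/\|m+\xi\|$. Exactly one of the following holds.*

1. *The noise $\xi$ is Gaussian, with covariance a multiple of the identity.*
2. *There is a one-shot, two-player zero-sum game, with payoff polynomial in the two directions, whose policy gradient flow has an exponentially stable rest point.*

The second case includes Student's $t$ noise and anisotropic Gaussian noise. As is familiar for gradient play (Daskalakis and Panageas, 2018), a stable rest point need not be a Nash equilibrium.

### 4.3 Examples of Incompressible Policy Gradients

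#### Standard and Marginal Estimators

For angular and softmax blocks, the usual estimators satisfy Condition 4.2.

First take the form analyzed by Eisenach et al. (2019), in which a state is sampled from the normalized discounted occupancy and the score is multiplied by the exact action value and by $(1-\gamma)^{-1}$. The set of reachable states does not depend on $\theta$, and on it the occupancy is positive and smooth. The angular Gaussian density is positive and smooth in $(m,b)$, and the sphere is compact. We may therefore take $L$ constant for the marginal estimator and $L=C(1+\|a\|)$ for the standard one, where $a$ collects the Gaussian samples.

For Monte Carlo estimates, let $\omega$ be an episode of independent random length $\tau$, with $\mathbb P(\tau>k)=\gamma^k$. Multiply the total reward by the sum of the scores, and let $\lambda$ be the law of the episode at $\theta=0$. Then $L=C\tau^2$ works for the marginal estimator and $L=C\tau\sum_{k<\tau}(1+\|a_k\|)$ for the standard one.

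#### Parametrized Action Spaces

A discrete action with a directional parameter is modeled by one softmax block and one angular block for each discrete action. The environment ignores the directions that are not selected. Their scores may be dropped from $g$ without changing its mean.

Call a profile *fully mixed* if every discrete action has positive probability and no direction is deterministic. A law on the sphere that is not a point mass has its mean in the open unit ball. By Section 3, weak convergence of the policies to a fully mixed profile therefore forces $\theta_t$ to converge. Under the hypotheses of Theorem 4.6(2), this has probability zero.

#### Finite Action Spaces

When all blocks are softmax blocks, the flow extends to the closed product of simplices, and partially mixed profiles can be treated too. The descent through faces used in Appendix B.1 is that of Flokas et al. (2020).

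**Corollary 4.8.** *Suppose all blocks are softmax blocks. If a nonempty compact set of profiles attracts all trajectories from some neighborhood of itself, then it contains a deterministic profile.*

#### Linear Features

Consider a finite-horizon game on an arbitrary measurable state space. Each player has a separate matrix $W$ for each stage and plays the direction of $W\phi+\sigma\xi$. Here $\xi\sim\mathcal N(0,I)$, and $\phi$ is a unit feature vector computed from that player's observations.

If $\Xi$ is an independent standard Gaussian matrix, then $\Xi\phi\sim\mathcal N(0,I)$ given the past. This is the local reparametrization of Kingma et al. (2015). The law of play is thus unchanged if every matrix $W+\sigma\Xi$ is drawn in advance and then applied deterministically. The return depends on each such matrix only up to a positive factor.

The game is therefore a one-shot game with angular blocks, and Theorem 4.4 holds with

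$$
\nu=\prod_We^{\|W\|_F^2/2\sigma^2}.
$$

The Monte Carlo bounds above remain valid with $\tau$ equal to the horizon, so Theorem 4.6 holds as well.

### 4.4 Discussion

At a rest point, Theorem 4.4 says that the Jacobian of $v$ has trace zero. This excludes exponential stability, but a traceless Jacobian does not exclude slower attraction. Section 5.2 gives two nearly identical games whose Jacobians have purely imaginary eigenvalues. One satisfies our hypotheses and cycles. The other has unequal discount factors and converges from every starting point.

## 5 Applications and Discussion

### 5.1 Directional Control

An agent observes a random context $s$ with unit feature vector $\phi(s)$. It plays the direction $b$ of $W\phi(s)+\sigma\xi\in\mathbb R^d$, where $d\geq2$, and receives a bounded measurable reward $r(s,b)$. Let $V(W)$ be its expected reward. We do not assume that the features can represent a good policy.

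By Section 4.3, $V$ satisfies (2) as a function of $W$, so it has no local maximum unless it is constant. The next theorem, proved in Appendix B.4, describes what training does instead.

**Theorem 5.1.** *Suppose $V$ is not constant. Run (1) with $g$ equal to the reward times the standard or the angular score. Let $W_1$ have a density, and let $\alpha_t=t^{-\delta}$ with $2/3<\delta\le1$. For all but countably many $c>0$, the following hold almost surely.*

1. *$\|W_t\|\to\infty$. If the law of $\phi(s)$ gives zero mass to every hyperplane through the origin, then $\mathbb P_s(\|W_t\phi(s)\|\le R)\to0$ for every $R$.*
2. *Suppose there is no context, so that $W=m$, and the reward is a $C^2$ function $q(b)$ whose critical points are all nondegenerate local extrema. Then the policy converges weakly to a point mass at a local maximizer of $q$.*

Part 1 says that the policy loses its randomness on all but a vanishing fraction of contexts. On the circle, part 2 covers every Morse function.

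Part 2 also covers the one-step navigation reward $q(b)=\|y\|-\|y-b\|$ of Eisenach et al. (2019), where $y$ is the displacement to the goal and $\|y\|\notin\{0,1\}$. The only local maximizer is $y/\|y\|$, so APG finds the optimal direction almost surely.

### 5.2 Application: A Duel

Two players repeatedly choose directions $b$ and $b'$ using angular blocks with means $m$ and $m'$. The first receives $b\cdot b'$ and the second receives $-b\cdot b'$. Play then continues with probability $(1+b\cdot b')/2$, and otherwise ends. Against a uniform opponent every policy earns zero, so $m=m'=0$ is a Nash equilibrium.

In this section only, we let the players have their own discount factors $\gamma_1,\gamma_2\in[0,1)$.

**Proposition 5.2.** *If $\gamma_1=\gamma_2$, almost every point is recurrent for the flow, and no nonconstant trajectory converges to this equilibrium. If $\gamma_1<\gamma_2$ and $d=1$, every trajectory converges to it. For $d=1$, its Jacobian has purely imaginary eigenvalues in both cases.*

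See Appendix B.5 for the proof. Thus the recurrent alternative in Corollary 4.5 does occur, and the common discount factor in Theorem 4.4 cannot be dropped.

### 5.3 Discussion

Variance reduction changes the noise in a policy gradient method but leaves its mean field unchanged. For angular policies that field is incompressible, so no unbiased estimator satisfying Condition 4.2 can make training settle on a fully mixed profile.

The results have limits. They assume a fixed $\sigma$ and do not cover entropy bonuses, adaptive optimizers, learned critics, or general weight sharing across time. They therefore do not describe the *King of Glory* experiment of Eisenach et al. (2019) as it was run. Theorem 4.6 also allows limits in which some blocks diverge while others remain random.

## A Additional Preliminaries

Besides textbook results, the proofs use the following three statements.

**Proposition A.1 (Łojasiewicz, 1965).** *If $V$ is real analytic near $\theta^*$, there are $C$ and $\beta\in(0,1)$ such that $|V-V(\theta^*)|^\beta\le C\|\nabla V\|$ near $\theta^*$.*

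**Proposition A.2 (Robbins and Siegmund, 1971).** *Let $X_t$ and $B_t$ be nonnegative and adapted, with $\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t+B_t$. Then $X_t$ has a finite limit almost surely on the event $\{\sum_tB_t<\infty\}$.*

**Proposition A.3 (a case of Horn, 1954).** *Every real symmetric matrix has constant diagonal in some orthonormal basis.*

## B Proofs

### B.1 Recurrence and Attracting Sets

*Proof of Corollary 4.5.* Let $F=\Phi_1$. For each $U$ in a countable base of $\mathbb R^n$, put

$$
E_U=\{\theta\in U:F^k\theta\notin U\text{ for all }k\ge1\}.
$$

Since $F$ is invertible, the sets $F^kE_U$, $k\geq0$, are pairwise disjoint. For any ball $K$, invariance gives

$$
\sum_{k\ge0}\nu(E_U\cap F^{-k}K)=\sum_{k\ge0}\nu(F^kE_U\cap K)\le\nu(K)<\infty .
$$

So almost every point of $E_U$ visits each ball at only finitely many integer times. As $v$ is bounded, its trajectory tends to infinity.

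A point lying in no $E_U$ returns to each of its neighborhoods at a positive integer time, and hence is recurrent. Finally, a recurrent point whose trajectory converges to a compact set belongs to that set. ∎

*Proof of Corollary 4.8.* In terms of the probability vectors $\pi^j$, the flow is

$$
\dot\pi^j=\big(\operatorname{diag}\pi^j-\pi^j(\pi^j)^\top\big)^2\,\partial V_{i(j)}/\partial\pi^j .
$$

This field is smooth on the closed product of simplices. The relative interior of each face is invariant and carries the policy gradient flow of the game restricted to that face.

Let $A$ be the attracting set and $\Gamma$ a minimal closed face that meets it. Then $A\cap\Gamma$ is a compact subset of the relative interior of $\Gamma$, and it attracts a neighborhood of itself in $\Gamma$. By Corollary 4.5 for the restricted game, this is possible only if $\Gamma$ is a point. ∎

### B.2 Proof of Theorem 4.6

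Fix a closed ball $K$ and put $h(\theta,\omega)=\nu(\theta)p(\theta,\omega)$. After adding a constant to $L$, we may assume that it also bounds $\nabla\log h$ and $\nabla^2\log h$ on $K$.

Let $\Lambda$ be a diagonal matrix of nonnegative steps that is constant on each block, with largest entry $\eta$. Call $\omega$ *moderate* if $\eta L(\omega)^2\le1/2$.

**Lemma B.1 (One Update).** *There is a constant $C$, independent of $\Lambda$, such that for every Borel set $A\subset K$,*

$$
\int_K\nu(\theta)\,\mathbb P_\theta\big(\omega\text{ is moderate},\ \theta+\Lambda g(\theta,\omega)\in A\big)\,d\theta\le(1+C\eta^2)\,\nu(A).
$$

*Proof.* The case $\eta=0$ is trivial. Otherwise replace $g$ by $\Lambda g/\eta$. This keeps the bounds of Condition 4.2. Its new mean $\tilde v$ satisfies $\operatorname{div}(\nu\tilde v)=0$, because Theorem 4.4 holds block by block. Define

$$
X=\operatorname{div}(hg)/h=\nabla\log h\cdot g+\operatorname{div}g,
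$$

so that $|X|\le(n+1)L^2$ on $K$.

The function $hX$ is integrable over $K$ and $\omega$. Integrating against smooth test functions and applying Fubini's theorem gives

$$
\int hX\,d\lambda=\operatorname{div}(\nu\tilde v)=0\quad\text{almost everywhere on }K. \tag{4}
$$

Fix a moderate $\omega$ and let $F(\theta)=\theta+\eta g(\theta)$. Since $\eta\|Dg\|\le1/2$ and $K$ is convex, $F$ is injective on $K$ and has positive Jacobian determinant.

Suppose that both $\theta$ and $y=F(\theta)$ lie in $K$. Then $\|y-\theta\|\le\eta L$, and Taylor's theorem gives

$$
\begin{aligned}
\log h(\theta)&=\log h(y)-\eta\,\nabla\log h(y)\cdot g(y)+O(\eta^2L^3),\\
\log\det DF(\theta)&=\eta\operatorname{div}g(y)+O(\eta^2L^2),
\end{aligned}
$$

with constants depending only on $n$. Because $\eta L^2\le1/2$, exponentiating yields

$$
\frac{h(\theta)}{\det DF(\theta)}\le h(y)\big(1-\eta X(y)+C_1\eta^2L^4\big). \tag{5}
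$$

Take $C_1\ge(n+1)^2$. Since $1-x+x^2\ge0$, the right side of (5) is then nonnegative for every $y\in K$ and every $\omega$, moderate or not.

Now change variables from $\theta$ to $y$ for each moderate $\omega$, apply (5), and enlarge the domain of integration to all $y\in A$ and all $\omega$. The left side of the lemma is at most

$$
\int_A\int h\,(1-\eta X+C_1\eta^2L^4)\,d\lambda\,dy .
$$

By (4) and Condition 4.2, this is at most $(1+C\eta^2)\nu(A)$. ∎

**Step 1: every iterate has a density.** Write the step matrix at time $t$ as $cA_t$. For fixed $(\theta,\omega)$, the polynomial $c\mapsto\det(I+cA_tDg)$ equals $1$ at $c=0$, so it has at most $n$ roots.

Each pair $(\theta,\omega)$ thus lies in at most $n$ of the sets $\{\det(I+cA_tDg)=0\}$ indexed by $c$. By $\sigma$-finiteness, only countably many of these sets have positive $d\theta\otimes\lambda$ measure. Exclude those values of $c$, for every $t$.

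For any other $c$ and for $\lambda$-almost every $\omega$, the update is a $C^1$ map whose Jacobian is nonsingular almost everywhere. Preimages of null sets under such a map are null. By Fubini's theorem and induction, every $\theta_t$ has a density.

**Step 2: a density bound that is uniform in time.** Let $\eta_t=c\max_j\alpha_t^j$, so that $\sum_t\eta_t^2<\infty$. Fix $\varepsilon>0$. By Markov's inequality,

$$
\mathbb P(\theta_t\in K,\ \omega_t\text{ is not moderate})\le4\eta_t^2\sup_{\theta\in K}\mathbb E_\theta L^4 .
$$

Choose $t_0$ so that these probabilities sum to less than $\varepsilon$ over $t\ge t_0$. Let $f$ be the density of $\theta_{t_0}$, and choose $M$ so that $\mathbb P(f(\theta_{t_0})>M\nu(\theta_{t_0}))<\varepsilon$.

Let $\mathcal E_t$ be the event that $f(\theta_{t_0})\le M\nu(\theta_{t_0})$, that $\theta_{t_0},\dots,\theta_t\in K$, and that $\omega_{t_0},\dots,\omega_{t-1}$ are moderate. Lemma B.1 and induction give, for all $t\ge t_0$ and Borel $A\subset K$,

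$$
\mathbb P(\mathcal E_t,\ \theta_t\in A)\le M'\nu(A),\qquad M'=M\prod_{k\ge t_0}(1+C\eta_k^2)<\infty. \tag{6}
$$

**Step 3: part 1.** Since $Y$ is closed and null, there is $\rho>0$ such that $U=\{\theta\in K:\operatorname{dist}(\theta,Y)<\rho\}$ satisfies $M'\nu(U)<\varepsilon$. By (6) and Fatou's lemma, the probability that all $\mathcal E_t$ occur and $\theta_t\in U$ for all large $t$ is at most $\varepsilon$. Hence

$$
\mathbb P\big(\theta_t\in K\text{ for all }t,\ \operatorname{dist}(\theta_t,Y)\to0\big)\le3\varepsilon .
$$

Let $\varepsilon\to0$, and then exhaust $\mathbb R^n$ by balls.

**Step 4: part 2.** For each ball $K$ and block $j$, the martingale

$$
\sum_t\alpha_t^j\big(g^j(\theta_t,\omega_t)-v^j(\theta_t)\big)\mathbf 1\{\theta_t\in K\}
$$

is bounded in $L^2$ and so converges almost surely. Therefore, almost surely on the event that $\theta_t$ has a finite limit $\theta_\infty$, every series $\sum_t\alpha_t^jv^j(\theta_t)$ converges. Since $\sum_t\alpha_t^j=\infty$, this forces $v(\theta_\infty)=0$.

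The zero set of a real analytic field that is not identically zero is closed and null. Part 1 completes the proof. ∎

### B.3 Proof of Theorem 4.7

If the first alternative holds, a translation of $m$ makes the noise centered, and Corollary 4.5 excludes the second. It remains to show that one of the two holds.

For a bounded Borel function $q$ on the sphere, put $u_q(m)=\mathbb E\,q(b)$. The assumptions make $u_q$ smooth. They also make each functional $q\mapsto\partial^\alpha u_q(m)$ an integral against a finite signed measure on the sphere. The noise density is bounded, by Sobolev embedding, so (3) remains valid.

**Case 1: for every $m$ and every polynomial $q$, $\nabla u_q(m)=0$ implies $\Delta u_q(m)=0$.** By linear algebra, for each $m$ there is a vector $B(m)$ such that

$$
\Delta u_q(m)+B(m)\cdot\nabla u_q(m)=0 \tag{7}
$$

for all polynomials $q$. Polynomials determine finite signed measures on the sphere, so (7) holds for every bounded Borel $q$.

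Take a unit vector $e$ and let $q$ be the indicator of the hemisphere $\{b:e\cdot b>0\}$. Then $u_q(m)=F_e(e\cdot m)$, where $F_e$ is the distribution function of $-e\cdot\xi$. This function is smooth, and $F_e'>0$ because the noise density is positive and continuous. Equation (7) becomes

$$
e\cdot B(m)=-(\log F_e')'(e\cdot m). \tag{8}
$$

Thus $e\cdot(B(m)-B(m'))=0$ whenever $e\perp m-m'$. In other words, $B(m)-B(m')$ is always a multiple of $m-m'$.

Taking $m'=0$ gives $B(m)=B(0)+\ell(m)m$ for scalars $\ell(m)$. Taking $m$ and $m'$ linearly independent then gives $\ell(m)=\ell(m')$. Since $d\ge2$, the scalar $\ell$ is constant.

By (8), $F_e'(x)$ is proportional to $\exp(-\ell x^2/2-x\,e\cdot B(0))$. Integrability forces $\ell>0$, so $e\cdot\xi\sim\mathcal N(e\cdot B(0)/\ell,\,1/\ell)$ for every unit $e$. By the Cramér–Wold theorem, $\xi\sim\mathcal N(B(0)/\ell,\,I/\ell)$.

**Case 2: some polynomial $q$ and some $m^*$ satisfy $\nabla u_q(m^*)=0$ and $\Delta u_q(m^*)\ne0$.** Put $H=\nabla^2u_q(m^*)$. Changing the sign of $q$ if necessary, assume $\operatorname{tr}H<0$.

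By Proposition A.3, we may choose orthonormal coordinates in which every diagonal entry of $H$ equals $\operatorname{tr}H/d$. In these coordinates let

$$
\Omega=\operatorname{diag}(1,2,\dots,d),\qquad \mu^*=\mu(m^*),\qquad M=D\mu(m^*).
$$

By (3), $M$ is symmetric and invertible. For $\kappa>0$, give the first player the payoff

$$
q(b)-q(b')+\kappa\,(b-\mu^*)^\top M^{-1}\Omega M^{-1}(b'-\mu^*),
$$

and give the second player its negative. Then $(m^*,m^*)$ is a rest point, with Jacobian

$$
\begin{pmatrix}H&\kappa\Omega\\-\kappa\Omega&H\end{pmatrix}.
$$

The eigenvalues of this matrix are those of $H\pm \mathrm i\kappa\Omega$. The eigenvalues of $\Omega$ are simple, so first-order perturbation theory gives them as

$$
\pm \mathrm i\kappa k+H_{kk}+O(1/\kappa),\qquad k=1,\dots,d.
$$

For large $\kappa$ they all have negative real part. ∎

### B.4 Proof of Theorem 5.1

Write $\eta_t=ct^{-\delta}$ and $G_t=\|\nabla V(W_t)\|$. Write the sampled gradient as $g_t=\nabla V(W_t)+e_t$.

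The function $V$ is a Gaussian convolution of a bounded function, so it and its derivatives are bounded. The standard estimator has norm at most $\|r\|_\infty\|\xi\|/\sigma$, and the angular estimator is its conditional expectation given $(s,b)$. Both therefore have uniformly bounded conditional second moments.

**Part 1.** Taylor's theorem gives

$$
V(W_{t+1})-V(W_t)=\eta_tG_t^2+\eta_t\nabla V(W_t)\cdot e_t+O(\eta_t^2\|g_t\|^2). \tag{9}
$$

Taking expectations and summing shows that $\sum_t\eta_t\mathbb EG_t^2<\infty$.

Since $\delta>2/3$, we can choose $\zeta$ with $1-\delta<\zeta<\min(\delta/2,\,2\delta-1)$. The three series

$$
\sum_t\eta_te_t,\qquad\sum_tt^\zeta\eta_t\nabla V(W_t)\cdot e_t,\qquad\sum_tt^\zeta\eta_t^2\|g_t\|^2
$$

then converge almost surely. The first two are martingales bounded in $L^2$, and the third has finite expectation.

By Abel summation, the tails of the last two series without the factor $t^\zeta$ are $o(t^{-\zeta})$. Summing (9) shows that $V(W_t)$ has a limit $V_\infty$ and that, for large $t$,

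$$
S_t:=t^{-\zeta}+\sum_{k\ge t}\eta_kG_k^2\le|V_\infty-V(W_t)|+2t^{-\zeta}.
$$

Suppose $(W_t)$ has a finite limit point $W^*$, so that $V(W^*)=V_\infty$. Apply Proposition A.1 on a ball $U$ around $W^*$. We may increase $\beta<1$ until $\delta+\zeta\beta>1$.

For large $t$ with $W_t\in U$, we have $S_t^\beta\le C(G_t+t^{-\zeta\beta})$. Concavity of $x^{1-\beta}$ then gives

$$
C'\big(S_t^{1-\beta}-S_{t+1}^{1-\beta}\big)\ge\frac{\eta_tG_t^2}{G_t+t^{-\zeta\beta}}\ge\eta_t\big(G_t-t^{-\zeta\beta}\big).
$$

Over any stay in $U$ that begins at a late time $t_0$, the sum of $\eta_tG_t$ is therefore at most

$$
C'S_{t_0}^{1-\beta}+\sum_{t\ge t_0}\eta_tt^{-\zeta\beta},
$$

which tends to zero as $t_0\to\infty$. Since $\sum_t\eta_te_t$ converges, the largest displacement during the stay, including the step that would leave $U$, also tends to zero.

Choosing $t_0$ along a subsequence with $W_{t_0}\to W^*$ shows that $W_t\to W^*$. By Theorem 4.6 this has probability zero. Hence $\|W_t\|\to\infty$ almost surely.

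For the second claim, note that $\|W\phi\|\ge\|W\|_{\mathrm{op}}|e\cdot\phi|$, where $e$ is a top right singular vector of $W$. If hyperplanes have zero mass, compactness of the sphere gives $\sup_{\|e\|=1}\mathbb P_s(|e\cdot\phi(s)|\le\varepsilon)\to0$ as $\varepsilon\to0$.

**Part 2.** Extend $q$ to $\mathbb R^d\setminus\{0\}$ by scale invariance. Then $V(Rx)=\mathbb E\,q(x+\sigma\xi/R)$ is a mollification of a bounded function that is $C^2$ near the unit sphere. As $R\to\infty$, uniformly over unit vectors $x$,

$$
V(Rx)\to q(x),\qquad R\,(\nabla V)(Rx)\to\nabla_Sq(x),\qquad R^2(\Delta V)(Rx)\to\Delta_Sq(x), \tag{10}
$$

where $\nabla_S$ and $\Delta_S$ are the spherical gradient and Laplacian. By (2),

$$
\mathbb E\big[\|m_{t+1}\|^2\mid\mathcal F_t\big]\le\|m_t\|^2-2\sigma^2\eta_t\Delta V(m_t)+C\eta_t^2. \tag{11}
$$

Condition on $m_1$ and put $\tau_t=\sum_{k\le t}\eta_k$. Since $\Delta V$ is bounded, (11) gives $\mathbb E\|m_t\|^2\le C\tau_t$.

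We have $\sum_t\eta_t/\tau_t=\infty$ and, by (9), $\sum_t\eta_t\mathbb EG_t^2<\infty$. Hence $\liminf_t\tau_t\mathbb EG_t^2=0$. The Cauchy–Schwarz inequality and Fatou's lemma now give $\liminf_t\|m_t\|G_t=0$ almost surely.

Let $x_t=m_t/\|m_t\|$. By part 1 and (10), some limit point $x^*$ of $(x_t)$ is a critical point of $q$, and every limit point lies in the level set $\{q=V_\infty\}$. The set of limit points is connected because $\|x_{t+1}-x_t\|\to0$. A nondegenerate extremum is isolated in its level set, so $x_t\to x^*$.

If $x^*$ is a local minimum, then $\Delta_Sq(x^*)>0$, and (10) gives $\Delta V(m_t)>0$ for all large $t$. Apply Proposition A.2 to (11) with

$$
B_t=2\sigma^2\eta_t\max\{-\Delta V(m_t),0\}+C\eta_t^2 .
$$

It shows that $\|m_t\|$ stays bounded almost surely on this event, which contradicts part 1. Hence $x^*$ is almost surely a local maximum. Since $\|m_t\|\to\infty$, the policy converges to the point mass at $x^*$. ∎

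### B.5 Proof of Proposition 5.2

Put $z=\mu(m)\cdot\mu(m')\in(-1,1)$, $c_i=2/(2-\gamma_i)$ and $\kappa_i=\gamma_i/(2-\gamma_i)$. Summing a geometric series gives

$$
V_1=\frac{c_1z}{1-\kappa_1z},\qquad V_2=-\frac{c_2z}{1-\kappa_2z}.
$$

We use an energy of the kind introduced for hidden bilinear games by Flokas et al. (2019). Define

$$
\psi(m)=\int_0^{\|m\|}\frac{\chi(x)}{\chi'(x)}\,dx,\qquad E=\frac{\psi(m)}{c_1}+\frac{\psi(m')}{c_2}.
$$

The function $E$ vanishes only at the origin and has compact sublevel sets. Since $D\mu$ is symmetric and $D\mu\,\nabla\psi=\mu$,

$$
\dot E=z\left[(1-\kappa_1z)^{-2}-(1-\kappa_2z)^{-2}\right].
$$

If $\gamma_1=\gamma_2$, then $E$ is conserved. All trajectories are bounded, and those with $E>0$ stay away from the origin. Corollary 4.5 gives recurrence almost everywhere.

If $\gamma_1<\gamma_2$, then $\dot E<0$ whenever $z\ne0$. For $d=1$, the set $\{z=0\}$ is the union of the two axes, and the flow crosses each axis transversally except at the origin. By LaSalle's invariance principle, every trajectory converges to the origin.

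In both cases, the Jacobian at the origin for $d=1$ is

$$
\chi'(0)^2\begin{pmatrix}0&c_1\\-c_2&0\end{pmatrix},
$$

whose eigenvalues are purely imaginary. ∎
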